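# Linear-time witnesses for topological separations in inductive inference

Claude

*Autonomous unpublished manuscript*

*Keywords:* Inductive inference, language learning, topological separation, memory-limited learning, update time

## Abstract

Case and Kötzing say that a learning criterion $I$ *separates topologically* from $I'$ if some class of languages is uniformly decidable and $I$-learnable in linear time, but is not $I'$-learnable even by an uncomputable learner. They asked whether, for reasonable criteria, "linear time" can be replaced by "total computable". We show that the answer depends on feedback queries.

For the standard query-free learners the answer is yes. Every uniformly decidable class with a total computable learner has a computably renamed copy that is uniformly decidable and learnable in linear time. This holds for explanatory learning by full-information, set-driven, iterative and bounded example memory learners, under any combination of consistency, conservativeness, monotonicity and strong non-U-shapedness. It also holds for iterative learners with a counter, provided that there are no anomalies and that consistency is not combined with a restriction on mind changes. For these $I$, the two definitions agree against every $I'$ that gains nothing from renaming the data.

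With queries the answer is no. We give two simple feedback criteria, one allowing any finite number of queries per round, that are separated by a quadratic-time witness but by no linear-time witness. Moreover, for every fixed positive number of queries and every computable time bound, some computably learnable, uniformly decidable class has no renamed copy that is both decidable and learnable within that bound.

## 1. Introduction

In learning in the limit from positive data [9], a learner reads a listing of a language and outputs conjectures, which should settle on a program for that language. A *learning criterion* specifies what the learner may remember, how it must behave along the way, and what counts as success. Much of the theory compares such criteria.

A learner can fail for lack of computing power or for lack of information. For example, an *iterative* learner sees only its last conjecture and the current datum. It cannot learn the class consisting of $\mathbb N\setminus\{0\}$ and all finite sets containing $0$, and no amount of computing power brings back the data it has forgotten.

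Case and Kötzing [5] turned this distinction into a definition. A criterion $I$ separates *topologically* from $I'$ if there is a class which no $I'$-learner learns, computable or not, although the class is uniformly decidable in linear time and has a linear-time $I$-learner. All other separations are called *computational*. In their conclusion they ask whether, for reasonable criteria, total computability in place of linear time gives the same notion. The question matters for the meaning of the definition. If the notions differ, a separation can be classified as computational even though it holds against uncomputable learners.

Our main result, Theorem 4.1, is a speed-up theorem for learners without queries. Let a uniformly decidable class have a total computable learner. Then, after a computable one-one renaming of the data, both the class and a learner for the *same* criterion run in linear time. The theorem covers two broad families of restrictions together with consistency. It applies to full-information and set-driven learning, and to explanatory iterative and bounded example memory learning. It also applies to explanatory iterative learning with a counter, without anomalies, unless consistency is combined with a restriction on mind changes. For all these $I$ the answer to the question is positive, against any $I'$ to which renaming gives no advantage (Corollary 4.2).

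Postponing computations does not suffice to prove this. A consistent learner must react to new data at once. An iterative learner can postpone work only by changing its conjecture, and conservativeness may forbid that. The counter is the hardest case, since it is an input that no renaming can lengthen. For it we run a tree of simulations which bet on data that have not yet arrived.

For *feedback* learners, which may ask whether given data have appeared before, the answer is negative. Call a learner *patient* if it keeps its first conjecture until it has seen all the data. For patient learners, finitely many queries per round are more powerful than boundedly many. This has a quadratic-time witness but no linear-time witness (Theorem 5.2). Putting another computable time bound in the definition does not remove the discrepancy (Theorem 5.3). The speed-up theorem itself fails already for explanatory learning with one query, and it fails for every computable time bound (Theorem 5.4). Finally, in Corollary 4.2 the decision procedure for the class cannot be given any noncomputable oracle (Theorem 5.5).

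Obtaining fast updates by delaying is due to Pitt [13]. Case and Kötzing [4] showed how hard it is to rule out such tricks, and Kötzing and Palenta [11] isolated the *delayable* restrictions. Linear-time learners for automatic families are studied in [3]. The padding we use comes from the theory of feasible structures [7, 10]. There, relations can be made fast by renaming the elements, while functions in general cannot [7]. Theorem 5.4 follows that pattern, with queries in the role of functions. In Section 4.2 we ignore data that have already caused a mind change, as the canny learners of Case and Moelius [6] do.

## 2. Mathematical preliminaries

We follow the notation of [5]. For $x\in\mathbb N$, $\|x\|\ge1$ is the number of binary digits of $x$. We write $|\cdot|$ for the size of a set or the length of a sequence. Time is measured on multi-tape Turing machines, and tuples, sequences and finite sets are written as lists of their entries. A class $\{L_i\mid i\in\mathbb N\}$ is *uniformly decidable* if $x\in L_i$ is a decidable relation of $i$ and $x$.

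$W_e$ is the $e$-th computably enumerable (c.e.) set in a standard Turing machine numbering [14]. Strings can be hard-wired into programs: for every uniformly c.e. family $(V_s)$ there is a one-one function $\mathrm{ind}$, computable and invertible in linear time, with $W_{\mathrm{ind}(s)}=V_s$. We therefore describe conjectures as finite *states* $s$ and say which language each state denotes. It suffices to check time bounds on inputs that occur during learning, since a clock handles all others.

A *text* for a c.e. set $L$ is a map $T:\mathbb N\to\mathbb N\cup\{\#\}$ whose *content*, the set of numbers in its range, is $L$. The symbol $\#$ is a pause, and $T[n]=T(0)\dots T(n-1)$. An injection $\pi:\mathbb N\to\mathbb N$ is applied elementwise to texts, languages and classes, with $\pi(\#)=\#$.

### 2.1. Learning criteria

A learner $h$ starts with an initial conjecture and processes $T(n)$ in round $n$. We write $h[\sigma]$ for its conjecture after the finite sequence $\sigma$, and $p(n)=h[T[n]]$. Conjectures are numbers; the output "?" of [5] is read as a repetition. What $h$ sees in round $n$ is given by an operator $\beta$.

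- **G**: the sequence $T[n+1]$.
- **Sd**: the set $\mathrm{content}(T[n+1])$.
- **It**: $p(n)$ and $T(n)$.
- **ItCtr** [6]: $p(n)$, $T(n)$ and $n$.
- $\mathbf{Bem}_k$ [2, 12]: $p(n)$, $T(n)$ and a memory of at most $k$ data. The memory is initially empty, and the learner chooses the next memory from the old one and $T(n)$. Thus $\mathbf{It}=\mathbf{Bem}_0$.
- $\mathbf{Fb}_k$ [2, 12]: $p(n)$ and $T(n)$, from which it computes at most $k$ *queries*. It is then told which of these occur in $T[n]$. With $\mathbf{Fb}_*$ any finite set of queries is allowed.

The success condition $\mathbf{Fex}^a_b$ requires that, from some point on, $p$ takes at most $b$ values, each an index of a set differing from $L=\mathrm{content}(T)$ in at most $a$ elements. Here $*$ means "finitely many". We put $\mathbf{Ex}^a=\mathbf{Fex}^a_1$ and $\mathbf{Ex}=\mathbf{Ex}^0$.

We consider three kinds of further restrictions $\delta(p,T)$. Below, $\pi$ ranges over computable injections.

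1. *Consistency*, **Cons**, requires $\mathrm{content}(T[n])\subseteq W_{p(n)}$ for all $n$.

2. A *semantic restriction* has two properties. First, $\delta(p,T)$ implies $\delta(p',\pi T)$ whenever $W_{p'(n)}=\pi(W_{p(n)})$ for all $n$. Second, it is *delayable* [11]: $\delta(p,T)$ implies $\delta(p\circ r,T')$ whenever $T'$ has the same content as $T$, $r$ is nondecreasing and unbounded, and $\mathrm{content}(T[r(n)])\subseteq\mathrm{content}(T'[n])$ for all $n$.

   The monotonicity restrictions are examples. For $i<j$, **SMon** requires $W_{p(i)}\subseteq W_{p(j)}$, **Mon** requires this inclusion within $L$, and **WMon** requires it whenever $\mathrm{content}(T[j])\subseteq W_{p(i)}$. Cautiousness, decisiveness and non-U-shapedness are further examples.

3. An *update restriction* is given by a set $C$ of triples and requires
$$p(n+1)\ne p(n)\ \Rightarrow\ (\mathrm{content}(T[n+1]),W_{p(n)},L)\in C.$$
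If $(D,W,L)\in C$, then $C$ must also contain $(\pi D,\pi W,\pi L)$, and $(D',W,L)$ for all finite $D'$ with $D\subseteq D'\subseteq L$. Conservativeness, **Conv**, is given by $D\not\subseteq W$. Strong non-U-shapedness, **SNU**, is given by $W\neq L$. We define *patience*, **Pat**, by $D=L$.

A conjunction of any number of restrictions of these kinds is *admissible*. A learner $\mathbf{Txt}\beta\delta\mathbf{Ex}$-learns a class if it satisfies $\delta$ and **Ex** on all texts for all of its members, and similarly for other success conditions. $\mathfrak RI$ denotes the criterion $I$ with arbitrary total functions as learners.

A *computable witness* for $(I,I')$ is a uniformly decidable class that is $I$-learned by a total computable learner and is not $\mathfrak RI'$-learnable. It is a *linear-time witness* if the decision procedure and the learner can be chosen to run in linear time. So $I$ separates topologically from $I'$ iff $(I,I')$ has a linear-time witness.

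We use the locking sequence theorem [1], which needs no computability. If $h$ **Ex**-learns $L$, then every finite sequence over $L\cup\{\#\}$ extends to a *locking sequence*: a sequence $\sigma$ over $L\cup\{\#\}$ with $W_{h[\sigma]}=L$ and $h[\sigma\rho]=h[\sigma]$ for all $\rho$ over $L\cup\{\#\}$.

## 3. Renaming the data

We make only the following assumption on $I'$.

**Definition 3.1.** $I'$ is *robust* if, for every computable injection $\pi$ and every class $\mathcal L$ of c.e. sets, $\mathfrak RI'$-learnability of $\pi(\mathcal L)$ implies that of $\mathcal L$.

**Proposition 3.2.** *For each operator $\beta$ of Section 2.1, the following criteria are robust.*

1. *$\mathbf{Txt}\beta\delta\mathbf{Fex}^a_b$, where $\delta$ is any conjunction of **Cons**, **Conv**, **SMon**, **Mon**, **WMon** and **Pat**.*
2. *$\mathbf{Txt}\beta\mathbf{SNUEx}$.*

**Proof.** Let $g$ learn $\pi(\mathcal L)$. For (1), take a one-one $u$ with $W_{u(e)}=\pi^{-1}(W_e)$. On $T$, simulate $g$ on $\pi T$ and output $u(e)$ in place of $e$. The conjecture of $g$ can be recovered because $u$ is one-one. Stored examples and queries are translated by $\pi$, and queries outside the range of $\pi$ are answered negatively without being asked.

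The two learners change their minds in the same rounds. Taking preimages preserves inclusions and intersections and does not increase the number of errors. Also, $D\subseteq\pi^{-1}(W)$ iff $\pi(D)\subseteq W$. This gives all the listed restrictions.

For (2), Gold's theorem [9] applied to $\pi(\mathcal L)$ shows that some c.e. set is not in $\mathcal L$. Proceed as before, but let $u(e)$ be an index of that set whenever $W_e\notin\pi(\mathcal L)$. Then $u(e)$ is correct iff $e$ is. □

Next we construct the renaming. Suppose that for each $m$ we can effectively list finitely many terminating computations, the *tasks of level $m$*. Given a uniformly decidable class $\mathcal L=\{L_i\mid i\in\mathbb N\}$, we always include deciding $x\in L_i$ for all $i,x\le m$.

Let $M$ be a machine that, in stage $m=0,1,\dots$, performs these tasks and then writes $m$ in unary. Let $\ell(m)>m$ be the step at which stage $m$ ends, and put
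$$\pi(x)=2^{\ell(x)}-1,\qquad\text{so that}\quad\|\pi(x)\|=\ell(x).$$

**Lemma 3.3.**

1. *Every task of level at most $m$ takes at most $\ell(m)$ steps.*
2. *One can pass between $x$ and $\pi(x)$ in time $O(\ell(x))$.*
3. *The largest $m$ with $\ell(m)\le w$ can be found in time $O(w)$.*
4. *$\pi(\mathcal L)$ is uniformly decidable in linear time.*

**Proof.** The first three claims follow by running $M$. For (4), let the $j$-th language be $\pi(L_i)$, where $i$ is largest with $\ell(i)\le\|j\|$, or $i=0$ if there is none. Every $i$ occurs. Given $j$ and $y$, we find $i$, and the $x$ with $\pi(x)=y$ if it exists, in linear time. Deciding $x\in L_i$ then takes $\ell(\max(i,x))=O(\|j\|+\|y\|)$ steps. □

Our fast learners will simulate the given learner on a different text. The next lemma checks the restrictions for all such simulations.

**Lemma 3.4.** *Let $h$ satisfy an admissible $\delta$ on all texts for $L$, and let $\pi$ be a computable injection. Let $T,\hat T$ be texts for $L$, let $r$ be nondecreasing and unbounded, and let $p^*$ be a sequence such that, for all $n$,*
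$$\mathrm{content}(\hat T[r(n)])\subseteq\mathrm{content}(T[n]),\qquad W_{p^*(n)}=\pi\big(W_{h[\hat T[r(n)]]}\big).$$

1. *$(p^*,\pi T)$ satisfies the semantic restrictions in $\delta$.*
2. *If the inclusions are equalities and $\delta$ contains **Cons**, then $(p^*,\pi T)$ satisfies **Cons**.*
3. *Suppose that every change $p^*(n+1)\ne p^*(n)$ is* licensed*: on some sequence with content included in $\mathrm{content}(T[n+1])$, $h$ abandons a conjecture $e$ with $\pi(W_e)=W_{p^*(n)}$. Then $(p^*,\pi T)$ satisfies the update restrictions in $\delta$.*

**Proof.** For (1), apply delayability and then invariance under $\pi$. Claim (2) is immediate. In (3), the licensing sequence extends to a text for $L$. So $(D,W_e,L)\in C$ for some $D\subseteq\mathrm{content}(T[n+1])$. Now enlarge $D$ and apply $\pi$. □

## 4. Linear-time witnesses

**Theorem 4.1.** *Let $\delta$ be admissible and let $I$ be one of the following.*

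1. *$\mathbf{TxtG}\delta\mathbf{Fex}^a_b$ or $\mathbf{TxtSd}\delta\mathbf{Fex}^a_b$.*
2. *$\mathbf{TxtIt}\delta\mathbf{Ex}^a$ or $\mathbf{TxtBem}_k\delta\mathbf{Ex}^a$.*
3. *$\mathbf{TxtItCtr}\delta\mathbf{Ex}$, where $\delta$ does not contain both **Cons** and an update restriction.*

*Let $\mathcal L$ be uniformly decidable and $I$-learned by a total computable learner. Then there is an increasing computable $\pi$ such that $\pi(\mathcal L)$ is uniformly decidable in linear time and $I$-learnable in linear time.*

**Corollary 4.2.** *Let $I$ be as in Theorem 4.1 and let $I'$ be robust. Then $I$ separates topologically from $I'$ iff $(I,I')$ has a computable witness.*

**Proof.** If $\mathcal L$ is a computable witness, then $\pi(\mathcal L)$ is a linear-time witness. The converse is trivial. □

We prove the three parts of the theorem in turn. Throughout, $h$ is the given learner, $T$ is a text for some $L\in\mathcal L$, and the new learner $h^*$ reads $\pi T$. By Lemma 3.3, it remains to choose the tasks and to define $h^*$.

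### 4.1. Full-information and set-driven learning

Choose $\mathrm{ind}$ with $W_{\mathrm{ind}(e)}=\pi(W_e)$.

For **Sd**, the tasks of level $m$ compute $h(D)$ for all $D\subseteq\{0,\dots,m\}$. Put $h^*(\pi D)=\mathrm{ind}(h(D))$. This takes linear time, because a nonempty input has length at least $\ell(\max D)$. Lemma 3.4 applies with $\hat T=T$ and $r(n)=n$.

For **G**, the tasks of level $m$ compute $h$ on all sequences of length at most $2m+2$ with data at most $m$. Obtain $\hat\sigma$ from $\sigma$ by keeping only the first occurrence of each datum, dropping all pauses, and inserting a pause after the $\ell(j)$-th symbol of $\sigma$ for each $j$ with $\ell(j)\le|\sigma|$. Put $h^*(\pi\sigma)=\mathrm{ind}(h(\hat\sigma))$.

The sequence $\hat\sigma$ can be computed in linear time. We run $M$ for one step per symbol, and we detect repetitions in a table whose cell $x$ is reached in $O(\ell(x))$ steps. Let $m$ be the largest of the data in $\sigma$ and the numbers $j$ used. Then $h(\hat\sigma)$ is a task of level $m$, and the input has length at least $\ell(m)$. So $h^*$ runs in linear time.

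The sequences $\widehat{T[n]}$ are initial segments of a text $\hat T$ for $L$, and each has the same content as $T[n]$. Every mind change of $h^*$ comes from one of $h$ and is thus licensed. Lemma 3.4 gives $\delta$. In both cases $\mathbf{Fex}^a_b$ is clearly preserved. □

### 4.2. Iterative learning and bounded example memory

Let $h$ be a $\mathbf{Bem}_k$-learner, $k\ge0$. The difficulty is that pauses and repetitions can drive $h$ through infinitely many conjectures on a fixed finite set of data, so that no padding of these data pays for all of them.

We feed symbols to a simulation of $h$. Its *record* $R$ lists the pairs (memory, input) on which $h$ has changed its mind, and so determines the current conjecture $q$ of $h$. No datum will be the input of two entries. The *level* of $R$ is the maximum of the data occurring in $R$ and the number of entries with input $\#$. There are only finitely many records of each level.

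The tasks of level $m$ take a record of level at most $m$, and a memory and an input with data at most $m$. They compute $q$ and the reactions of $h$ to this input and to a pause, with or without the input before it.

The state of $h^*$ is $(R,1^w)$ and denotes $\pi(W_q)$. Its memory is the $\pi$-image of that of $h$. Initially $R$ is empty and $w=\ell(0)$. On input $\pi(y)$, $h^*$ does the following.

1. If $y$ is a datum that is not the input of an entry of $R$, feed $y$ to $h$. If $h$ changes its mind, update $R$ and end the round.
2. If $h$ would keep its conjecture on a pause, feed it a pause. Otherwise increase $w$ by one. If now $w\ge\ell(j+1)$, where $j$ is the number of pause entries of $R$, feed the pause and update $R$.

Whenever the state changes, $w$ is also raised to at least $\|\pi(z)\|$ for every datum $z$ in the old memory or the input. Hence $w\ge\ell(\mathrm{level}(R))$ always holds. Each round therefore needs only tasks of a level $m$ for which the input of $h^*$ has length at least $\ell(m)$. So $h^*$ runs in linear time.

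Infinitely many symbols are fed to $h$, since otherwise $w$ would grow in step 2 until a pause is fed. After each round, the data fed are exactly the data seen. So the symbols fed form a text $\hat T$ for $L$.

As $h$ converges on $\hat T$, the record $R$ is eventually constant. After that, $w$ increases only finitely often, since otherwise step 2 would add an entry to $R$. Thus $h^*$ converges to an index of $\pi(W_q)$, where $q$ is the final conjecture of $h$ on $\hat T$.

Finally, $h^*$ changes its state only when $h$ abandons $q$ or would abandon it on a pause. So all changes are licensed, and Lemma 3.4 gives $\delta$. □

### 4.3. Iterative learning with a counter

The counter $n$ pays for only $O(\|n\|)$ steps, while $h$ may need far longer to decide whether to forget a small datum in round $n$. We first remove this dependence on the counter.

**Lemma 4.3.** *Let $\delta$ be admissible, and let a uniformly decidable class $\mathcal L$ be $\mathbf{TxtItCtr}\delta\mathbf{Ex}$-learned by a total computable $h$. Then it is so learned by a total computable $g$ with the following property. The equation $g(s,y,n)=s$ holds iff*

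- *a fixed search procedure on input $s$ does not succeed within $\|n\|$ steps, and*
- *a decidable predicate holds of $(s,y,\min(y,n))$, or of $s$ alone if $y=\#$.*

The idea is to place a datum $y$ that arrives late at an early position of a simulated text. The trouble is that $h$ may react to $y$ at the early position but not at the late one. Then $g$ must change its state although the simulation makes no progress, and this must not happen infinitely often. So $g$ prepares in advance simulations in which $y$ stands at the early position, and switches to one of them when $y$ arrives.

**Proof.** *Notation.* For $y\in\mathbb N\cup\{\#\}$, call $(y,j)$ *quiet for $\sigma$* if
$$h[\sigma\#^{j'}]=h[\sigma]\text{ for all }j'\le j+1,\qquad\text{and}\qquad h[\sigma\#^jy]=h[\sigma].$$
If $(y,j)$ is not quiet, then $h$ abandons $h[\sigma]$ along $\sigma\#^jy$ or along $\sigma\#^{j+1}y$. Let $\sigma\oplus(y,j)$ be the first of these two words for which it does.

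We refer to position $|\sigma|+j$ as *offset* $j$. Replacing the pause at offset $j$ by $y$, for any number of quiet pairs $(y,j)$ with distinct offsets, changes no conjecture. This is because $h$ sees only its conjecture, the symbol and the position.

*Finding an index.* There is a total computable $c$ such that, whenever $W_q\in\mathcal L$, $c(q,n)$ converges to some $i$ with $L_i=W_q$. To see this, consider the pairs $(i,\tau)$ such that
$$\mathrm{content}(\tau)\subseteq W_q\subseteq L_i\quad\text{and}\quad h[\tau\rho]=h[\tau]\text{ for all }\rho\text{ over }L_i\cup\{\#\}.$$
This is a conjunction of a c.e. and a co-c.e. condition, so the least such pair can be found in the limit. If $W_q\in\mathcal L$, such a pair exists by the locking sequence theorem. For any such pair, $h$ converges to $h[\tau]$ on a text for $W_q$ and on a text for $L_i$. Hence $L_i=W_q$.

*The learner.* A state of $g$ consists of:

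- a finite tree, in which each node $v$ carries a word $\sigma_v$ and each node other than the root also carries a number, its *bet*;
- a finite set $K$ and a number $f$;
- some $i\in\mathbb N\cup\{\bot\}$, where $L_\bot=\emptyset$.

The state denotes $W_q$ for $q=h[\sigma_{\rm root}]$. Initially there is only the root, with the empty word, and $K=\emptyset$, $f=0$, $i=\bot$. A *candidate* for $v$ is an $x\in L_i$ such that $x\ge f$ and $(x,2x+1)$ is not quiet for $\sigma_v$.

Round $n$ with input $y$ is *calm*, and the state is kept, if both of the following hold.

(C1) Trying $j=1,2,\dots$ for $\|n\|$ steps finds no $j$ with $h[\sigma_{\rm root}\#^j]\ne q$.

(C2) Either $y\in K\cup\{\#\}$, or else $y$ is not a bet, no node has a candidate $\le y$, and $(y,\min(2y+1,2n+2))$ is quiet for every $\sigma_v$.

Otherwise the round is *active*, and $g$ does the following.

1. If $i\ne c(q,n)$, *reset*: delete all nodes but the root, and set $i:=c(q,n)$ and $f:=\max(f,n)$.
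2. Let $f'=\max(f,n,y)+1$, reading $\#$ as $0$. For each node $v$ present at the start of this step and each candidate $x<f'$ for $v$, give $v$ a new child with bet $x$ and word $\sigma_v\oplus(x,2x+1)$. Set $f:=f'$.
3. Go through the nodes from the root downwards. If $(y,2n+2)$ is not quiet for $\sigma_v$, delete the descendants of $v$ and replace $\sigma_v$ by $\sigma_v\oplus(y,2n+2)$.
4. Add $y$ to $K$ if it is a datum. While some node has its bet in $K$, move this node with its subtree into the place of its parent. It takes over the parent's bet, or has no bet if it becomes the root. The parent and the parent's other subtrees are deleted.
5. If $\sigma_{\rm root}$ has changed in this round, delete all other nodes and set $i:=\bot$.

Every active round increases $f$, and (C2) depends on $n$ only through $\min(y,n)$. So $g$ has the required form. We now fix a text $T$ for $L\in\mathcal L$.

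*Bookkeeping.* A *version* is a node together with one word. It lives until the word is replaced or the node is deleted. Each version but the first is *derived* from another by an application of $\oplus$. Every living version descends, by a chain of derivations, from the living version of each of its ancestors in the tree.

For the analysis only, versions make *reservations*, starting with none. In a calm round with $y\notin K\cup\{\#\}$, every version reserves offset $\min(2y+1,2n+2)$ for $y$. In step 3, every version that survives reserves offset $2n+2$ for $y$, if $y$ is a datum. All reserved pairs are quiet. No offset is reserved for two different data, since an odd offset determines the datum and an even offset determines the round.

When a version is derived by $\oplus(x,j)$, all offsets reserved by the older version are less than $j$. In step 3 of round $n$ this holds because earlier reservations are at most $2n$. The same bound settles step 2 after a reset, where $x\ge n$. In step 2 without a reset, let $m$ be the previous active round. Reservations up to round $m$ are at most $2m+2<2x+1$, because $x\ge f>m$. Since then $x$ has been a candidate, so (C2) has allowed only reservations for data $y<x$, at offsets at most $2y+1$.

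We can therefore define *filled words*. That of the first version is empty. That of a derived version is the filled word of the older version followed by the extension given by $\oplus$, with the reserved pauses replaced by their data. Induction on the rounds gives the following facts.

(a) $h$ makes the same conjectures on a word and on its filled word, and it changes its mind along each derivation.

(b) After each round, every datum seen so far occurs in the filled word of each living version or is reserved by that version. A version derived in round $n$ has all data of $T[n]$ in its filled word.

(c) After each round, every number in the filled word of $v$ has been seen or is a bet on the path from the root to $v$. In particular, the filled word of the root contains only data seen.

**Claim 1.** There is no infinite chain of derivations whose words are all over $L\cup\{\#\}$.

Each round creates only finitely many versions. So by (b), the union of the filled words of such a chain would be a text for $L$. By (a), $h$ would diverge on it. This proves the claim.

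By (c) and Claim 1, the root has a final version, with word $\sigma$ and conjecture $q$. We have $h[\sigma\#^j]=q$ for all $j$. Otherwise (C1) would fail in some late round, and step 3 would change the root.

Let $\hat T$ be the filled word of this version, followed by its reserved data at their offsets and by pauses elsewhere. By (b) and (c), $\hat T$ is a text for $L$. On $\hat T$ the learner $h$ converges to $q$. Hence $W_q=L$.

**Claim 2.** There are only finitely many active rounds.

Suppose not. Since $c(q,n)$ converges, there is a last reset. It comes after the last change of the root, and from then on $L_i=L$. All later versions descend from the final version of the root and have words over $L\cup\{\#\}$. We consider only the time after this reset.

Let $v$ be a version that lives forever. We show that $(x,2x+1)$ is quiet for $\sigma_v$ for all but finitely many $x\in L$. If not, fix a moment at which $v$ is alive, and choose a non-quiet $x\in L$ that is at least the current $f$ and has not yet been seen.

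When $x$ first arrives, there are two cases. Either $x$ is still a candidate for $v$. Or $f$ has passed $x$, and then $v$ was given a child with bet $x$. As $v$ lives on, this child, or a node that took its place and its bet, is still present. In both cases the round is active, and after step 2 $v$ has a child with bet $x$. So $v$ does not survive step 4, a contradiction.

It follows that only finitely many versions are derived directly from any one version. This is clear for a version with a finite life. For the others, each non-quiet $x$ yields at most one child, since $f$ then passes $x$. By König's lemma and Claim 1, there are only finitely many versions altogether.

So from some round on, no version is created or deleted. A later active round cannot be caused by (C1), by a bet, by a candidate, or by a non-quiet pair $(y,2n+2)$, since each of these creates or deletes a version. It is thus caused by some $y\in L\setminus K$ such that $(y,2y+1)$ is not quiet for one of the finitely many remaining versions. There are only finitely many such $y$, and each enters $K$ when it causes an active round. This proves the claim.

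Hence $g$ converges to an index of $L$.

*The restrictions.* Before the final root appears, let $r(n)$ be the length of the root's word after $T[n]$. Afterwards, let $r(n)$ be the largest $m\le|\sigma|+n$ with $\mathrm{content}(\hat T[m])\subseteq\mathrm{content}(T[n])$. The filled words of all root versions are prefixes of $\hat T$. So Lemma 3.4 applies with the identity as $\pi$, and it gives the semantic restrictions.

For **Cons**, extend the current filled word of the root by its reservations so far, up to the last reserved offset. This sequence contains exactly the data seen, and on it $h$ ends with the current root conjecture. So $g$ is consistent if $h$ is.

For update restrictions, consider an active round that starts with $i=\bot$. Then the root is the only node and has no candidates. So the round is active because $h$ abandons the root conjecture on an extension of $\sigma_{\rm root}$ by pauses and possibly $y$. This licenses the change. Every other active round is preceded by such a round with the same root word, and so is licensed too. □

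**Proof of Theorem 4.1(3).** Take $g$ from Lemma 4.3. The tasks of level $m$ evaluate its decidable predicate on all arguments at most $m$. Given $s$, $\pi(y)$, $n$ and some $w\ge\ell(s)$, we can then decide whether $g(s,y,n)=s$ in time $O(w+\|\pi(y)\|+\|n\|)$.

The state of $h^*$ is $(d,s,Q,1^w)$, where $d,s$ are conjectures of $g$, $Q$ is a queue, and $w\ge\ell(s)$. Initially $d=s$ is the initial conjecture of $g$, $Q$ is empty and $w=\ell(s)$. In round $n$, $h^*$ appends its input and $n$ to $Q$. It then performs the following step twice, skipping it when $Q$ is empty.

> Let $(\pi(y),m)$ be the first entry of $Q$. If $g(s,y,m)=s$, remove the entry. Otherwise spend $w$ steps trying to compute $s'=g(s,y,m)$ and to write $1^{\ell(s')}$. On success set $s:=s'$ and remove the entry. On failure increase $w$ by one.

At the end of the round, if $Q$ is empty, $h^*$ sets $d:=s$. All of this takes linear time.

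Every entry is eventually removed, so $s$ runs through the conjectures of $g$ on $T$. Once the last mind change of $g$ has been processed, the queue shrinks in each round until it is empty. From then on the state is constant, and $d=s$ is the final conjecture of $g$.

If $\delta$ does not contain **Cons**, let the state denote $\pi(W_d)$. After $T[n]$ we have $d=g[T[r(n)]]$, where $r(n)\le n$ is the last time at which the queue was empty. If the state changes in round $n$, then $g$ abandoned $d$ in round $r(n)$. So all changes are licensed, and Lemma 3.4 gives $\delta$.

If $\delta$ contains **Cons**, then it contains no update restriction. Let the state denote $\pi(W_e)$, where $e$ is the result of running $g$ from $s$ through all of $Q$. After $T[n]$ we have $e=g[T[n]]$, so Lemma 3.4 applies with $\hat T=T$ and $r(n)=n$.

In both cases the final state denotes $\pi(L)$. □

## 5. Separations without linear-time witnesses

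### 5.1. Feedback learning

A feedback learner has to write down the data it asks about. So lengthening the name of a datum gives the learner more time when it reads that datum, but costs time when it asks about it.

For a feedback learner with initial conjecture $q_0$, let $Q(y)$ be its set of queries on conjecture $q_0$ and input $y$.

**Lemma 5.1.** *Let $h$ $\mathbf{TxtFb}_*\mathbf{PatEx}$-learn $L\ne W_{q_0}$. Then $L$ is finite, and either $L\subseteq Q(\#)$ or $L\setminus\{x\}\subseteq Q(x)$ for all $x\in L$.*

**Proof.** The learner must change its mind on texts for $L$, so by patience $L$ is finite. Given $x\in L$, list $L$ without repetitions and with $x$ last, and continue with pauses. The first mind change occurs on a symbol $y\in\{x,\#\}$.

Suppose that some $z\in L\setminus\{y\}$ is not in $Q(y)$, and delete $z$ from the list. By patience, $h$ still holds $q_0$ when it reaches $y$. It gets the same answers as before, and so changes its mind without having seen $z$. This is a contradiction. Hence $L\setminus\{y\}\subseteq Q(y)$. □

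Call a class $\mathbf{TxtFb}_{\rm bd}\mathbf{PatEx}$-learnable if it is $\mathbf{TxtFb}_k\mathbf{PatEx}$-learnable for some $k$. This criterion is robust by Proposition 3.2.

**Theorem 5.2.** *Let $I=\mathbf{TxtFb}_*\mathbf{PatEx}$ and $I'=\mathbf{TxtFb}_{\rm bd}\mathbf{PatEx}$. Then $(I,I')$ has a computable witness with a linear-time decision procedure and a quadratic-time learner. But every class that is $I$-learnable in linear time is $\mathfrak RI'$-learnable. In particular, $I$ does not separate topologically from $I'$.*

**Proof.** Consider the disjoint sets $B_n=\{2^n+j\mid j<n\}$ for $n\ge1$. They are uniformly decidable in linear time. On $x\in B_n$, a learner queries the rest of $B_n$, and it switches to $B_n$ for good once all answers are positive. This learner is patient and takes quadratic time. By Lemma 5.1, any patient learner for this class has $|Q(x)|\ge n-1$ for $x\in B_n$ and all large $n$. So the class is not $\mathfrak RI'$-learnable.

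Now let $h$ $I$-learn a class $\mathcal L$ in linear time. There is a constant $C$ such that
$$\sum_{z\in Q(x)}\|z\|\le C\|x\|\qquad\text{for all }x.$$
Let $N(x)$ be the set of all $z\ne x$ that lie together with $x$ in some $L\in\mathcal L$ with $L\ne W_{q_0}$ and $L\not\subseteq Q(\#)$. By Lemma 5.1, $N(x)\subseteq Q(x)$.

The relation $z\in N(x)$ is symmetric. So $z\in N(x)$ implies $x\in Q(z)$, and therefore $\|z\|\ge\|x\|/C$. It follows that $|N(x)|\le C^2$.

Define a learner $h'$ that starts with $q_0$ and, on input $y$, queries $N(y)\cup Q(\#)$, where $N(\#)=\emptyset$. If the positive answers, together with $y$ when it is a datum, form a language $L'\in\mathcal L\setminus\{W_{q_0}\}$, then $h'$ switches to $L'$ for good. It asks at most $C^2+|Q(\#)|$ queries per round.

Suppose that $h'$ switches to $L'$ on a text for $L\in\mathcal L$. Then $L'\subseteq L$. Since $h$ changes its mind on some sequence over $L'\cup\{\#\}$, its patience on $L$ gives $L'=L$. So $h'$ is patient and never switches wrongly. If $L\ne W_{q_0}$, it switches at the latest when the last element of $L$ arrives, or on the first pause if $L=\emptyset$. Thus $h'$ $I'$-learns $\mathcal L$. □

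We next consider an arbitrary computable time bound $t$. We may assume that $t$ is nondecreasing and $t(m)\ge m$. Put $\hat t(m)=m\cdot t(m^2)$, and let $b(d)$ be the result of applying $\hat t$ to $d$ exactly $d$ times.

Let a feedback learner run in time $O(t)$, and fix finitely many of its conjectures. For large $m$, it computes its queries on these conjectures and on data of length at most $m$ within $\hat t(m)$ steps. Iterating this gives:

$(*)$ For each fixed $x$ and all large $d$, in any chain of at most $d$ successive queries starting from $x$ and using these conjectures, each query has length at most $b(d)$ and is computed in at most $b(d)$ steps.

**Theorem 5.3.** *For every computable $t$ there is a robust $I'$ such that $(\mathbf{TxtFb}_*\mathbf{PatEx},I')$ has a computable witness, but no witness whose learner runs in time $O(t)$.*

**Proof.** Let $u(d)=2^{b(d)}$. Let $I'$ be $\mathbf{TxtFb}_*\mathbf{PatEx}$ restricted to learners with the following property: for each $x$ and all large $d$, at most $u(d)$ numbers are reachable from $x$ by at most $d$ applications of $Q$. The translation in Proposition 3.2 preserves this property, so $I'$ is robust. By $(*)$, every learner running in time $O(t)$ has the property, so no such learner yields a witness.

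Let $c_0=0$ and $c_{n+1}=c_n+u(2n)+1$, and consider the intervals $[c_n,c_{n+1}]$. A computable patient learner learns them by querying the at most two intervals that contain the current datum.

For any patient learner of this class, Lemma 5.1 gives an $m$ such that each element of an interval with $n\ge m$ queries all the others. Then, for large $n$, all $u(2n)+2$ elements of $[c_n,c_{n+1}]$ are reachable from $c_m$ within $2n$ applications of $Q$. So the class is not $\mathfrak RI'$-learnable. □

These examples use unboundedly many queries. The speed-up theorem fails already with one query and no further restriction.

**Theorem 5.4.** *For every $k\ge1$ and every computable $t$, there is a uniformly decidable class $\mathcal H$, $\mathbf{TxtFb}_k\mathbf{Ex}$-learned by a total computable learner, with the following property. For no injection $\pi$, computable or not, are all languages of $\pi(\mathcal H)$ decidable in time $O(t)$ and $\pi(\mathcal H)$ $\mathbf{TxtFb}_k\mathbf{Ex}$-learnable in time $O(t)$.*

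**Proof.** By diagonalization, choose a decidable $S$ such that $d\in S$ cannot be decided in time $O(d\cdot\hat t(b(d)))$.

As data we use distinct codes $x_{c,w}$, for $c\in\mathbb N$ and $w\in\{1,\dots,k\}^*$, and *keys* $\kappa$ and $\kappa_{e,s}$, for $e\in\{0,1\}$ and $s\in\mathbb N$. The *children* of $x_{c,w}$ are $x_{c,w1},\dots,x_{c,wk}$. Let $X^e$ consist of the $x_{c,w}$ with $|w|\equiv e\pmod 2$, and let $X^e_s$ be its finite part with $c,|w|<s$.

Extending the construction in [5, Theorem 4.9], we let $\mathcal H$ consist of $X^0$, $X^1$ and
$$\begin{aligned}
P&=\{\kappa\}\cup\{x_{c,w}\mid |w|\in S\},\\
M_{e,s}&=\{\kappa_{e,s}\}\cup X^{1-e}_s\cup X^e,\\
M_{e,s,z}&=\{\kappa_{e,s}\}\cup X^{1-e}_s\cup X^e_c\cup\{y,z\}.
\end{aligned}$$
In the last line, $z\in X^{1-e}\setminus X^{1-e}_s$ is a child of $y=x_{c,w}$. This class is uniformly decidable.

*A computable learner.* The learner always queries the children of the current datum. It works in three phases.

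1. While all data lie in a single $X^e$, it conjectures $X^e$.
2. From the first datum that breaks this, it stores all data and all positive answers, until it has a key.
3. On the key $\kappa$ it conjectures $P$. On $\kappa_{e,s}$ it conjectures $M_{e,s}$, unless or until some $z\in X^{1-e}\setminus X^{1-e}_s$ is stored, arrives, or is a positive answer. Then it switches to $M_{e,s,z}$ for good.

Only the targets $M_{e,s,z}$ need checking. If $z$ arrives after the first phase, it is noticed. Otherwise the first phase consists of data from $X^{1-e}$. Then the parent $y\in X^e$ of $z$ arrives later, and its queries reveal $z$.

*The lower bound.* Suppose that $\pi$ is an injection as in the statement and that $h$ is the fast learner. We identify data with their $\pi$-images.

For each $e\in\{0,1\}$, take a locking sequence $\sigma$ for $X^{1-e}$ and an $s$ with $\mathrm{content}(\sigma)\subseteq X^{1-e}_s$. Extend $\sigma$ to a locking sequence $\sigma\tau$ for $M_{e,s}$, with conjecture $q_e$. Extending further, we may assume that
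$$\mathrm{content}(\sigma\tau)=\{\kappa_{e,s}\}\cup X^{1-e}_s\cup X^e_c,$$
with the same $c$ for both values of $e$. Let $E$ be the finite set of numbers that occur in $\sigma\tau$ or are queried on $\sigma\tau\#$.

Let $y=x_{c,w}\in X^e$ and let $z\notin E$ be a child of $y$. Suppose that $h$ does not query $z$ on conjecture $q_e$ and input $y$, and consider the text
$$\sigma\,z\,\tau\,y\,\#^\infty$$
for the finite language $M_{e,s,z}$. The datum $z$ causes no mind change, as $\sigma$ is locking for $X^{1-e}$, and $z$ is never queried afterwards. So $h$ behaves as on $\sigma\tau y\#^\infty$ and converges to $q_e$. But $q_e$ is an index of an infinite language, a contradiction.

Hence, for all sufficiently long $w$, the queries on $x_{c,w}\in X^e$ and conjecture $q_e$ include all $k$ children. As only $k$ queries are allowed, they are exactly the children.

We can now decide $d\in S$ for large $d$. Start from one fixed $x_{c,w}$ with $w$ long enough. Repeatedly pass to the least query of $h$, using $q_0$ and $q_1$ according to parity, until some $x_{c,w'}$ with $|w'|=d$ is reached. Then test whether it lies in $P$. By $(*)$ this takes time $O(d\cdot\hat t(b(d)))$, contradicting the choice of $S$. □

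In particular, Corollary 4.2 fails for $I=\mathbf{TxtFb}_k\mathbf{Ex}$. Take $t(m)=m$, and let $I'$ be **TxtGEx** restricted to the classes that contain no injective image of $\mathcal H$. This $I'$ is robust, though unlike the criterion of Theorem 5.2 it is artificial.

### 5.2. Undecidable classes

Corollary 4.2 weakens linear time to computability. For the class, it cannot be weakened to computability in any noncomputable oracle.

**Theorem 5.5.** *For every noncomputable set $A$ there is a criterion $I$ as in Theorem 4.1(1) such that:*

1. *some class is uniformly decidable relative to $A$, has a total computable $I$-learner, and is not $\mathfrak R\mathbf{TxtItEx}$-learnable;*
2. *$(I,\mathbf{TxtItEx})$ has no computable witness.*

**Proof.** Let $S\subseteq\mathbb N\setminus\{0\}$ be the set of codes of the initial segments of the characteristic function of $A$. It is infinite and decidable in $A$. It has no infinite c.e. subset, since such a subset would compute $A$ [8]. Let $\delta$ be the update restriction given by "$D=L$ and $|L|\in S$", and let $I=\mathbf{TxtG}\delta\mathbf{Ex}$.

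For (1), take $2\mathbb N$ together with all sets $D\cup\{2n+1\}$, where $n\in S$, $D\subseteq2\mathbb N$ and $|D|=n-1$. An $I$-learner conjectures $2\mathbb N$ until it has seen an odd number $2n+1$ and $n-1$ even numbers. It then conjectures the set of data seen.

Suppose that an iterative learner learns this class, and let $\sigma$ be a locking sequence for $2\mathbb N$. For large $n\in S$ there are two different sets $D\subseteq 2\mathbb N$ of size $n-1$ that contain $\mathrm{content}(\sigma)$. Present $\sigma$, then $D$, then $2n+1$ forever. The learner has the same limit for both choices of $D$, a contradiction.

For (2), let $\mathcal L$ be uniformly decidable and $I$-learned by a total computable $h$ with initial conjecture $q_0$. Consider the sequences $\sigma$ whose content lies in some member of $\mathcal L$ and on whose last symbol $h$ changes its mind. The numbers $|\mathrm{content}(\sigma)|$ form a c.e. subset of $S$, and so are bounded by some $N$.

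Every member of $\mathcal L$ other than $W_{q_0}$ thus has at most $N$ elements. An iterative learner for $\mathcal L$ stores and conjectures the data seen while there are at most $N$ of them, and otherwise conjectures $W_{q_0}$ for good. □

## 6. Conclusion

The question of Case and Kötzing has a positive answer when $I$ is one of the query-free criteria of Theorem 4.1 and $I'$ is robust. There, a topological separation can be proved with any computable witness, without analysing its running time. In general the answer is negative, already for two simple feedback criteria.

The results also bear on update time as a measure of efficiency. For the criteria of Theorem 4.1 and uniformly decidable classes with total computable learners, no superlinear lower bound on update time survives all computable renamings of the data. For feedback learners, arbitrarily high computable lower bounds survive all renamings that keep the languages efficiently decidable.

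Some cases remain open. Theorem 4.1 does not cover vacillation for memory-limited learners. For learners with a counter, it does not cover anomalies, or consistency together with an update restriction. For a fixed number of queries our counterexample to Corollary 4.2 uses an artificial $I'$, and we do not know whether one of the criteria of Proposition 3.2 can take its place.

## References

[1] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Inform. Control 28 (1975) 125–155.

[2] J. Case, S. Jain, S. Lange, T. Zeugmann, Incremental concept learning for bounded data mining, Inform. and Comput. 152 (1999) 74–110.

[3] J. Case, S. Jain, S. Seah, F. Stephan, Automatic functions, linear time and learning, Log. Methods Comput. Sci. 9 (3) (2013), arXiv:1306.3726.

[4] J. Case, T. Kötzing, Difficulties in forcing fairness of polynomial time inductive inference, in: ALT 2009, LNAI 5809, Springer, 2009, pp. 263–277.

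[5] J. Case, T. Kötzing, Topological separations in inductive inference, Theoret. Comput. Sci. 620 (2016) 33–45.

[6] J. Case, S. E. Moelius III, U-shaped, iterative, and iterative-with-counter learning, Mach. Learn. 72 (2008) 63–88.

[7] D. Cenzer, J. Remmel, Polynomial-time versus recursive models, Ann. Pure Appl. Logic 54 (1991) 17–58.

[8] J. C. E. Dekker, J. Myhill, Retraceable sets, Canad. J. Math. 10 (1958) 357–373.

[9] E. M. Gold, Language identification in the limit, Inform. Control 10 (1967) 447–474.

[10] S. Grigorieff, Every recursive linear ordering has a copy in DTIME-SPACE(n, log(n)), J. Symbolic Logic 55 (1990) 260–276.

[11] T. Kötzing, R. Palenta, A map of update constraints in inductive inference, Theoret. Comput. Sci. 650 (2016) 4–24, arXiv:1404.7527.

[12] S. Lange, T. Zeugmann, Incremental learning from positive data, J. Comput. System Sci. 53 (1996) 88–103.

[13] L. Pitt, Inductive inference, DFAs, and computational complexity, in: Analogical and Inductive Inference, LNAI 397, Springer, 1989, pp. 18–44.

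[14] J. Royer, J. Case, Subrecursive Programming Systems: Complexity and Succinctness, Birkhäuser, Boston, 1994.
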